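\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\tr}{tr}

\title{Change point analysis with the empirical Hankel transform:\\ the second-order null distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luki\'c and Milo\v{s}evi\'c found the limiting null distribution of a weighted change point statistic built from empirical Hankel transforms of random matrices. We determine the next term. For every weight exponent $\gamma\in(0,1]$ and every matrix distribution with a density, the null distribution function equals $G+n^{-1/2}\Psi+o(n^{-1/2})$ uniformly, where $G$ is the limit and $\Psi$ is a strictly positive overshoot correction. We also bound the errors of the limit and of the permutation bootstrap by $Cn^{-1/2}$ for all $n$. The bounds contain no logarithmic factor and need no assumption on the decay of eigenvalues. Both results are proved for general bounded observations in a Hilbert space.
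\end{abstract}

\section{Introduction}\label{sec:intro}
Many nonparametric change point tests maximize a weighted two-sample statistic over all splits of the sample. Hu\v{s}kov\'a and Meintanis \cite{HM} did this with empirical characteristic functions. Luki\'c and Milo\v{s}evi\'c \cite{LM} treated positive definite matrices by means of the orthogonally invariant Hankel transform of \cite{HR}. Their main theorem identifies the limiting null distribution, and they compute $p$-values by permutation. Related limit theorems for dependent observations can be found in \cite{BHT,BHT2,STW}.

Less is known about the accuracy of such limits. For a single degenerate $U$-statistic, or the norm of a single sum, there is a developed Berry--Esseen theory; see \cite{BG,LLSSX,NSSU}. For the maximum over splits, one can use a Gaussian coupling of the partial sum process \cite{GZ,KK}. In a Hilbert space, however, the best coupling rate depends on the decay of the covariance eigenvalues and can be merely logarithmic \cite[Example 5]{GZ}.

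Sharper results exist in finite dimension. Nagaev \cite{Nag} proved the rate $n^{-1/2}$ for boundary crossing probabilities of real random walks. Siegmund \cite{Sieg} expressed the term of that order through the overshoot and the skewness of the walk. Keener \cite{Kee} treated curved boundaries, and Gobet and Menozzi \cite{GM} treated Euler schemes for stopped diffusions in $\mathbb R^d$. These papers are the closest to ours in method. We take from this literature the idea of evaluating the solution of a Dirichlet problem along the walk, as well as the overshoot constant.

Here we obtain the rate $n^{-1/2}$ and its exact coefficient for the statistic of \cite{LM}. We know of no earlier expansion of this kind in infinite dimension. The difficulty is that the relevant heat equation is not uniformly parabolic, so the classical estimates of its solution depend on the dimension. We prove dimension-free estimates in a ball. They blow up near a subset of the boundary which the walk is unlikely to approach. The proof uses tangential differentiation and barriers, as in Caffarelli, Nirenberg and Spruck \cite{CNS}. Dimension-free Sobolev estimates of second order for a related Dirichlet problem were given in \cite{DPL}; we need pointwise estimates of higher order.

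Section \ref{sec:stat} recalls the statistic and places it in a Hilbert space. Section \ref{sec:asym} contains the theorems and their proofs. Two lemmas on boundary behavior are proved in the Appendix.

\section{The test statistic}\label{sec:stat}
Let $X_1,\dots,X_n$ be independent symmetric positive definite $m\times m$ random matrices. The null hypothesis $H_0$ states that each $X_i$ is distributed as $O_iX_1O_i'$ for some orthogonal matrix $O_i$. Fix $\gamma\in(0,1]$ and a real $\nu>(m-2)/2$. Let $J_\nu(T,X)$ be the Bessel function of two matrix arguments, normalized by $J_\nu(T,0)=1$. Let $\pi$ be the Wishart law with density proportional to $(\det T)^\nu\etr(-T)$, and put $\Phi(X)=J_\nu(\cdot,X)\in L^2(\pi)$.

For vectors $Y_1,\dots,Y_n$ in a Hilbert space, define
\begin{equation}\label{stat}
\mathcal T_n=\max_{1\le k<n}\Big(\frac{k(n-k)}{n^2}\Big)^\gamma\frac{k(n-k)}{n}\Big\|\frac1k\sum_{i\le k}Y_i-\frac1{n-k}\sum_{i>k}Y_i\Big\|^2 .
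\end{equation}
The statistic $\mathcal I_{n,\gamma,\nu}$ of \cite{LM} is $\mathcal T_n$ for $Y_i=\Phi(X_i)-E\Phi(X_1)$. Let $\Sigma$ be the covariance operator of $Y_1$, let $\lambda_1\ge\lambda_2\ge\dots$ be its positive eigenvalues, and let $H$ be the closure of its range. Then $Y_1\in H$ almost surely.

\begin{lemma}\label{lem:hankel}
Under $H_0$ the $Y_i$ are i.i.d., $\|Y_i\|\le2$ and $\tr\Sigma\le1$. If $X_1$ has a density, then $\Sigma\ne0$ and $\langle e,Y_1\rangle$ has no atoms for any nonzero $e\in H$.
\end{lemma}

\begin{proof}
Herz's Poisson integral \cite[(2.12) and (2.37)]{HR} gives
\[
J_\nu(T,X)=E\cos\big(2\tr(X^{1/2}OT^{1/2}Q)\big).
\]
Here $O$ is Haar distributed on the orthogonal group, and $Q$ is independent of $O$, with density proportional to $\det(I-Q'Q)^{\nu-m/2}$ on $\{Q'Q<I\}$. Thus $|J_\nu|\le1$. Since $J_\nu(T,X)$ depends on $X$ only through its eigenvalues, the first assertion follows.

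For a complex symmetric matrix $A$ in place of $X^{1/2}$, the cosine is bounded by $\exp(C_m\|A\|\sqrt{\tr T})$, which lies in $L^2(\pi)$. So $A\mapsto\langle e,\Phi(A^2)\rangle$ extends to an entire function for each $e\in L^2(\pi)$. It is constant, or all its level sets are Lebesgue null. The map $X\mapsto X^{1/2}$ is a diffeomorphism of the cone, so in the second case $\langle e,Y_1\rangle$ has no atoms. For $e=1$ the function equals $1$ at $A=0$ and is smaller at $A>0$, whence $\Sigma\ne0$. For nonzero $e\in H$ it is nonconstant because $\langle\Sigma e,e\rangle>0$.
\end{proof}

Theorem 1 of \cite{LM} states that the distribution function of $\mathcal I_{n,\gamma,\nu}$ tends under $H_0$ to
\begin{equation}\label{limit}
G(x)=P\Big(\sup_{0<t<1}(t(1-t))^{\gamma-1}\sum_j\lambda_jB_j^2(t)\le x\Big),
\end{equation}
where the $B_j$ are independent Brownian bridges. The limit is written there as a centered series plus a constant. With $q(X,X')=\langle\Phi(X),\Phi(X')\rangle$, the constant should read $Eq(X_1,X_1)-Eq(X_1,X_2)=\sum_j\lambda_j$, which gives \eqref{limit}. The printed formula omits a factor $\etr(-2X_1)$ in the first term.

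\section{Asymptotic results}\label{sec:asym}
We first define the correction. Let $W$ be a Brownian motion in $H$ with covariance $\Sigma$. For $r,s>0$ put
\[
h(s)=s^{1/2}+s^{-1/2},\qquad R(s)=r\,h(s)^\gamma,\qquad g(s)=\sqrt s\,R(s)=r\,s^{(1-\gamma)/2}(1+s)^\gamma .
\]
Let $\tau=\inf\{s>0:\|W_s\|>g(s)\}$. The time change $s=t/(1-t)$ shows that $G(r^2)=P(\tau=\infty)$. Define the survival probability
\[
u(s,y)=P\big(\|y+W_v\|\le g(s+v)\text{ for all }v\ge0\big),
\]
and write $D$ for differentiation in $y$. For a unit vector $e\in H$, let $\Lambda_e$ be the first strictly positive value of the random walk $\sum_{i\le k}\langle e,Y_i\rangle$, and put $\beta(e)=E\Lambda_e^2/(2E\Lambda_e)$. Set
\begin{equation}\label{psi}
\Psi(r^2)=E\Big[(1+\tau)\,\|Du(\tau,W_\tau)\|\,\beta\Big(\frac{W_\tau}{\|W_\tau\|}\Big);\ \tau<\infty\Big].
\end{equation}
The gradient is taken from inside the ball; its existence is part of the proof.

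Below, $d_0$ is an absolute integer fixed in the proof, $d=\min(d_0,\dim H)$, and $\lambda$ is any number in $(0,\lambda_d]$.

\begin{theorem}\label{thm:main}
Suppose that $H_0$ holds and $\gamma\in(0,1]$. Let $G_n$ be the distribution function of $\mathcal I_{n,\gamma,\nu}$. Let $G_n^*$ be its conditional distribution function, given the sample, after a uniform random permutation.
\begin{enumerate}
\item[(a)] If $\Sigma\ne0$, there is a constant $C$, depending only on $\gamma$ and $\lambda$, such that for all $n\ge2$,
\[
\sup_x|G_n(x)-G(x)|\le\frac C{\sqrt n},\qquad E\sup_x|G_n^*(x)-G_n(x)|\le\frac C{\sqrt n}.
\]
\item[(b)] If $X_1$ has a density, then $\Psi$ is continuous and strictly positive on $(0,\infty)$, tends to zero at both ends, and
\begin{equation}\label{expansion}
\sup_{x>0}\Big|G_n(x)-G(x)-\frac{\Psi(x)}{\sqrt n}\Big|=o(n^{-1/2}).
\end{equation}
In particular, $\sqrt n\,\sup_x|G_n(x)-G(x)|\to\max\Psi\in(0,\infty)$.
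\end{enumerate}
\end{theorem}

Thus the rate $n^{-1/2}$ is exact for every distribution with a density. If $G(x_\alpha)=1-\alpha\in(0,1)$, the test with critical value $x_\alpha$ has size $\alpha-\Psi(x_\alpha)n^{-1/2}+o(n^{-1/2})$, so it is conservative for large $n$.

We deduce Theorem \ref{thm:main} from a result which, after scaling, applies to any bounded positive definite kernel with a separable feature space. Let $\hat\Sigma$ be the covariance of the empirical law of $Y_1,\dots,Y_n$. For a symmetric trace class operator $B$, put $|B|_*=\|B\|_{HS}+|\tr B|$, where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.

\begin{theorem}\label{thm:hilbert}
Let $\Sigma$ be an injective covariance operator on a real separable Hilbert space $H\ne\{0\}$, with $\tr\Sigma\le1$. Let $Y_1,\dots,Y_n$ be exchangeable in $H$, with $\|Y_i\|\le2$, and let $G_n$ be the distribution function of $\mathcal T_n$.
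\begin{enumerate}
\item[(a)] With $\delta=(E|\hat\Sigma-\Sigma|_*^4)^{1/4}$, we have $\sup_x|G_n(x)-G(x)|\le C(\gamma,\lambda)(n^{-1/2}+\delta)$.
\item[(b)] Suppose that the $Y_i$ are i.i.d.\ from a fixed centered law with covariance $\Sigma$, and that $\langle e,Y_1\rangle$ has no atoms for $e\neq0$. Then the conclusions of Theorem \ref{thm:main}(b) hold.
\end{enumerate}
\end{theorem}

We shall use the inequality of Pinelis \cite[Theorem 3.5]{Pin}. If a martingale $M$ in a Hilbert space starts at $0$ and its increments have norms at most $c_i$, then
\begin{equation}\label{pin}
P\big(\max_k\|M_k\|\ge t\big)\le2\exp\Big(-t^2\big/\big(2\textstyle\sum_ic_i^2\big)\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply \eqref{pin} to the centered sums of $Y_i$, $Y_i\otimes Y_i$ and $\|Y_i\|^2$. This gives $\delta\le Cn^{-1/2}$ for i.i.d.\ observations with covariance $\Sigma$. Lemma \ref{lem:hankel} and Theorem \ref{thm:hilbert} now yield (b) and the first bound in (a). Given the sample, the permuted vectors are exchangeable and $\hat\Sigma$ is fixed. Hence $\sup_x|G_n^*-G|\le C(n^{-1/2}+|\hat\Sigma-\Sigma|_*)$, and the second bound follows.
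\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hilbert}]
Constants $c,C$ depend only on $\gamma$ and $\lambda$ unless a subscript indicates otherwise. In particular, they do not depend on $r$. Derivatives carry the norm of multilinear forms on $H$. Let
\[
\Omega=\{(s,y):s>0,\ \|y\|\le g(s)\},\qquad\partial\Omega=\{(s,y):s>0,\ \|y\|=g(s)\}.
\]
The function $g$ is increasing and concave, so $\Omega$ is convex. Since $\Sigma$ is injective, the law of the iterated logarithm shows that a Brownian path leaves $\Omega$ immediately after touching $\partial\Omega$. Thus $u=0$ on $\partial\Omega$ and outside $\Omega$. Also, $u$ is even in $y$.

If a symmetric operator $A$ is a multiple of the identity plus an operator of rank at most $k$, then
\begin{equation}\label{rank}
|\tr(BA)|\le C_k\|A\|\,|B|_* .
\end{equation}
Indeed, the multiple is at most $\|A\|$ in modulus when $\dim H>k$, and it can be taken to be zero otherwise.

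The proof has four steps. In Step (I), we bound the derivatives of $u$ by a weight which may be infinite on $\partial\Omega$. In Step (II), we write the statistic in terms of a martingale and bound the weight along its path. In Step (III), we expand $u$ along that path and obtain (a). In Step (IV), we find the limits of the leading terms and obtain (b).

\medskip
\noindent\underline{Step (I):} Put $\xi=y/\sqrt s$, $\theta=\log s$ and
\[
\mathcal L=s\big(\partial_s+\tfrac12\tr(\Sigma D^2)\big)=\partial_\theta+\tfrac12\tr(\Sigma D_\xi^2)-\tfrac12\langle\xi,D_\xi\rangle .
\]
The $\theta$-derivatives of $\log h$ and $\log R$ are bounded, the first ones by $1/2$.

\emph{The weight.} Let $e_i$ be orthonormal eigenvectors of $\Sigma$ corresponding to the $\lambda_i$, and define
\[
z=\big(\lambda_i^{-1/2}\langle\xi,e_i\rangle\big)_{i\le d},\qquad
\psi=\begin{cases}\dfrac{R^2-\|\xi\|^2}{R(1+R)},&d=d_0,\\[2mm] R\sqrt{d_0/\lambda},&d<d_0,\end{cases}
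\qquad\mu=|z|^2+\psi^2 .
\]
Put $\zeta=\mu^{-1/2}$ and $\rho=2+\|\xi\|+\zeta$. The set $\Omega^*=\Omega\cap\{\zeta<\infty\}$ contains the interior of $\Omega$. Directly from the definitions,
\begin{equation}\label{zeta1}
\begin{gathered}
\zeta\ge c/R\ \text{ if }\|\xi\|\le2R,\qquad \zeta\le2(1+1/R)\ \text{ if }\|\xi\|\le R/2,\\
\langle\Sigma\xi,\xi\rangle\ge c\zeta^{-2}\ \text{ on }\partial\Omega .
\end{gathered}
\end{equation}
Where $\|\xi\|\le2R$, the scaled derivatives $s^{i+j/2}\partial_s^iD^j(z,\psi)$ are $O(1+\zeta^{-1})$ for $i+j=1$ and $O(\zeta+\zeta^{-1})$ for $i+j=2,3$. By the chain rule, in that region,
\begin{equation}\label{zeta2}
s^{i+j/2}\|\partial_s^iD^j\zeta^K\|\le C_K\,\zeta^K(1+\zeta)^{i+j},\qquad i+j\le3,\quad K\in\mathbb R .
\end{equation}

We claim that for $K>0$ with $5K+18\le d_0$,
\begin{equation}\label{super}
\mathcal L\zeta^K=-\frac K2\zeta^{K+2}\Big(\mathcal L\mu-\frac{K+2}{4\mu}\|\Sigma^{1/2}D_\xi\mu\|^2\Big)\le\frac K2\zeta^K-\frac K4\zeta^{K+2}\quad\text{in }\Omega^* .
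\end{equation}
It suffices to show that the bracket is at least $1/2-\mu$. We have $\mathcal L|z|^2=d-|z|^2$ and $\|\Sigma^{1/2}D_\xi|z|^2\|=2|z|$. If $d=d_0$, then
\[
0\le\psi\le\frac R{1+R},\qquad\|D_\xi\psi\|\le2,\qquad|\mathcal L\psi|\le\frac R{1+R}\Big(\frac52+\frac1{R^2}\Big).
\]
Hence $\mathcal L\psi^2\ge-7$ and $\|\Sigma^{1/2}D_\xi\mu\|^2\le20\mu$, and the bracket is at least $d_0-7-5(K+2)-\mu$. If $d<d_0$, then $\mathcal L\mu\ge1-\mu$ and $|z|^2\le\mu/d_0$, and the bracket is at least $1-(K+2)/d_0-\mu$. This proves \eqref{super}.

For even $p,K\ge20$ with $5K+18\le d_0$, let
\[
V=V_{p,K}=1+\|\xi\|^p+\zeta^K,\qquad U=U_{p,K}=1+\|\xi\|^p+\zeta^{K+2}.
\]
Only finitely many pairs $(p,K)$, depending on $\gamma$ alone, will occur. We have $\mathcal L\|\xi\|^p\le\frac12p(p-1)\|\xi\|^{p-2}-\frac12p\|\xi\|^p$. Together with \eqref{zeta1} and \eqref{super}, this gives, in $\Omega^*$,
\begin{equation}\label{drift}
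\mathcal LV\le C-2U,\qquad\text{and}\qquad U\ge cr^{-2}V\ \text{ if }r\le r_0,\ \tfrac12\le s\le2 .
\end{equation}
Here $r_0>0$ is a small constant, which we may decrease below.

Small values of $r$ require one more factor. Fix a smooth nondecreasing $\chi$ with $\chi=-1$ on $(0,1]$ and $\chi=0$ on $[2,\infty)$. Put $\omega(s)=e^{\chi(s)/r}$ if $r\le r_0$, and $\omega=1$ otherwise. The probability that $\langle W,e_1\rangle$ oscillates by at most $Cr$ during a unit time interval is at most $Ce^{-c/r^2}$. Therefore
\begin{equation}\label{small}
u\le C\omega,\qquad G(r^2)\le Ce^{-c/r^2}.
\end{equation}

\emph{Finite dimension.} Assume for now that $\dim H<\infty$, and write $|u|_j=s^{j/2}\|D^ju\|$. By classical parabolic regularity \cite[Chapter IV]{LSU}, $u$ is smooth up to $\partial\Omega$ and $\mathcal Lu=0$. On parabolic cylinders of radius $c\sqrt s\min(R,1/R)$, the rescaled boundary is uniformly smooth. The local Schauder estimates thus give
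\begin{equation}\label{apriori}
|u|_j\le C_{\Sigma,j}(R+1/R)^j .
\end{equation}
This constant depends on the dimension, and we use \eqref{apriori} only to know that certain suprema are finite.

Let $j\ge1$. The derivative $D^ju$ solves the same equation as $u$. By \eqref{apriori}, it is a bounded martingale along a Brownian path started at any $(s,y)\in\Omega$ and stopped on $\partial\Omega$. If the path never hits $\partial\Omega$, its distance to the sphere tends to infinity, and $D^ju\to0$ along it by the interior estimates. So $D^ju(s,y)$ is the expectation of its boundary value at the exit point, with value $0$ if there is no exit.

Let $\phi=s^{-j/2}$ or, if $j\ge2$, let $\phi=s^{-j/2}h^{-3/2}$. In both cases $s\phi'/\phi\le-1/4$. Moreover $s\omega'/\omega\le Cr^{-1}1_{[1,2]}(s)$. For a large constant $C_1$ and small $r_0$, \eqref{drift} gives $\mathcal L(\phi\omega(C_1+V))\le0$. Optional stopping and Fatou's lemma yield the following comparison, where $f$ is $D^ju$ or a fixed linear functional of it:
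\begin{equation}\label{compare}
\|f\|\le\phi\omega V\text{ on }\partial\Omega\quad\Longrightarrow\quad\|f\|\le C\phi\omega V\text{ in }\Omega .
\end{equation}

It remains to estimate derivatives on $\partial\Omega$. In the coordinates $\theta$ and $x=y/g(s)$, the domain is the cylinder $\|x\|\le1$. At a boundary point $(\theta_0,x_0)$, put
\[
Q_\ell=\{0\le\theta-\theta_0\le\ell^2,\ \|x-x_0\|\le\ell,\ \|x\|\le1\},\qquad[u]_j=\max_{i\le j}\sup_{Q_\ell}|u|_i .
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:boundary}
Let $\dim H<\infty$. There is an absolute integer $\kappa\ge2$, not depending on $d_0$, such that at each point of $\partial\Omega\cap\Omega^*$,
\[
|u|_j\le C\rho^\kappa\big(\ell^{-1}[u]_{j-1}+\ell\,[u]_j\big),\qquad1\le j\le10,\quad0<\ell\le c\rho^{-\kappa}.
\]
\end{lemma}

We show by induction that, with $K_j=20+2\kappa j$,
\begin{equation}\label{crude}
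|u|_j\le C\omega\rho^{K_j}\quad\text{in }\Omega,\qquad0\le j\le10 .
\end{equation}
The case $j=0$ is \eqref{small}. For $j\ge1$, let $\mathcal N=\sup_{\partial\Omega}|u|_j/(\omega\rho^{K_j})$. This is finite by \eqref{apriori}, since $R+1/R\le C\rho$ on $\partial\Omega$. By \eqref{compare} with $p=K=K_j$, we have $|u|_j\le C\mathcal N\omega\rho^{K_j}$ in $\Omega$. Apply Lemma \ref{lem:boundary} with $\ell=\epsilon\rho^{-\kappa}$. For small $\epsilon$, \eqref{zeta1} and \eqref{zeta2} show that $\rho$ and $\omega$ vary by a factor of at most $2$ on $Q_\ell$. We obtain
\[
\mathcal N\le C/\epsilon+C\epsilon\mathcal N .
\]
A small fixed $\epsilon$ gives $\mathcal N\le C$, and \eqref{crude} follows.

Now fix $K=2K_{10}$, $d_0=20K+18$ and an even $p\ge\max(K,3/\gamma)$. Define
\[
w=r^{-3/(2\gamma)}\,\omega\,h^{-3/2}\,V_{p,K}=R^{-3/(2\gamma)}\,\omega\,V_{p,K}.
\]
Where $\|\xi\|\ge R/2$ we have $R^{3/(2\gamma)}\rho^{K_{10}}\le CV_{p,K}$, and hence $|u|_j\le Cw$ for $j\le10$. For $j\ge2$, \eqref{compare} extends this bound to all of $\Omega$. Time derivatives are obtained from $\partial_su=-\frac12\tr(\Sigma D^2u)$. Thus
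\begin{equation}\label{derivs}
\begin{gathered}
s^{i+j/2}\|\partial_s^iD^ju\|\le Cw\qquad(i+j\le4,\ 2i+j\ge2),\\
\sqrt s\,\|Du\|\le Cw\qquad\text{if }\|\xi\|\ge R/2 .
\end{gathered}
\end{equation}
Since $u$ vanishes on a sphere, the restriction of $D^2u$ to a tangent space of that sphere is a multiple of the identity. So \eqref{rank} applies on $\partial\Omega$ with $k=2$, and \eqref{compare} gives
\begin{equation}\label{trace}
s\,|\tr(BD^2u)|\le Cw\,|B|_*\quad\text{in }\Omega .
\end{equation}

\emph{Infinite dimension.} Let $P_N$ be the projection on the span of $e_1,\dots,e_N$, where $N\ge d_0$. Let $u_N$ be the survival probability for $P_NW$. Then $u_N(s,P_Ny)\downarrow u(s,y)$. Replacing $y$ by $P_Ny$ does not increase $\rho$ or $w$ in $\Omega$. By \eqref{crude}, the space-time derivatives of $u_N(s,P_Ny)$ up to order five are bounded, uniformly in $N$, on a convex relative neighborhood of each point of $\Omega^*$.

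The Arzel\`a--Ascoli theorem on finite-dimensional slices shows that the derivatives up to order four converge on fixed arguments. Their Taylor bounds pass to the limit. Hence $u$ has four Fr\'echet derivatives, which extend to locally Lipschitz functions on $\Omega^*$, and \eqref{derivs} holds there. The equation $\mathcal Lu=0$ and the bound \eqref{trace} follow by dominated convergence in the eigenexpansions of $\Sigma$ and $B$.

\medskip
\noindent\underline{Step (II):} Let $\mathcal F_k$ be generated by $Y_1,\dots,Y_k$ and the empirical measure of the whole sample. Let $\bar Y_k$ and $\Sigma_k$ be the mean and the unbiased sample covariance of $Y_{k+1},\dots,Y_n$. Put
\[
s_k=\frac k{n-k},\qquad M_k=\sqrt n\,(\bar Y_0-\bar Y_k),\qquad\varepsilon_k=|\Sigma_k-\Sigma|_* .
\]
This is the usual martingale for sampling without replacement \cite{Ser}. By \eqref{stat}, $\mathcal T_n\le r^2$ if and only if $(s_k,M_k)\in\Omega$ for $1\le k<n$.

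Write $\Delta$ for forward differences. Given $\mathcal F_k$, the vector $Y_{k+1}$ is uniform over the remaining observations, and $\Delta M_k=\sqrt n(Y_{k+1}-\bar Y_k)/(n-k-1)$. Therefore
\begin{equation}\label{mart}
E(\Delta M_k|\mathcal F_k)=0,\qquad\operatorname{Cov}(\Delta M_k|\mathcal F_k)=\Delta s_k\,\Sigma_k,\qquad\|\Delta M_k\|\le6\sqrt{\Delta s_k}.
\end{equation}
Apply \eqref{pin} to $M$ and to the analogous martingales for $Y_i\otimes Y_i$ and $\|Y_i\|^2$. For every $q\ge1$ this gives
\begin{equation}\label{moments}
E\max_{i\le k}\|M_i\|^q\le C_qs_k^{q/2},\qquad E|\Sigma_k-\hat\Sigma|_*^q\le C_q(n-k)^{-q/2}.
\end{equation}
Summing over dyadic ranges of $s_k$, we get for $S\ge1$
\begin{equation}\label{tails}
P\big(\|M_k\|>g(s_k)/2\text{ for some }k\ge1\text{ with }s_k\notin(1/S,S)\big)\le C_q(rS^{\gamma/2})^{-q}.
\end{equation}
The same argument gives this bound for $W$. It also gives it for $1-u(s,y)$ when $s\ge S$ and $\|y\|\le g(s)/2$.

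We may assume that $n$ is large and $\delta\le1$. Until the end of Step (III), assume also that $r\ge1/\log n$. Put $k_0=\lceil n^{1/4}\rceil$ and $k_1=n-k_0$, so that $s_{k_1}=1/s_{k_0}\asymp n^{3/4}$. With $S=s_{k_1}$ and $q$ large, the bound \eqref{tails} is $O(n^{-1})$. For $k_0\le k\le k_1$,
\[
\eta_k:=(\Delta s_k/s_k)^{1/2}\asymp n^{-1/2}h(s_k)\le Cn^{-1/8}.
\]
From now on, a subscript $k$ on a function means evaluation at $(s_k,M_k)$. Let $\mathcal B=\{\|M_{k_0}\|\le g(s_{k_0})/2\}$. For a small constant $\epsilon_0$, define
\[
\sigma=\min\{k\ge k_0:\ \|M_k\|>g(s_k),\ \text{or }\zeta_k>n^{1/16},\ \text{or }\varepsilon_k>\epsilon_0,\ \text{or }k=k_1\}.
\]
For $k_0\le k<\sigma$, the segment from $(s_k,M_k)$ to $(s_{k+1},M_{k+1})$ lies in $\{\|\xi\|\le2R\}$. By \eqref{zeta2}, the functions $\zeta$, $\rho$ and $w$ vary by bounded factors along it.

In the rest of this step, $V=V_{4p,4K}$ and $U=U_{4p,4K}$; our choice of $d_0$ allows this. The Hessian of $V$ is a multiple of the identity plus an operator of rank at most $d+1$. Taylor's formula, \eqref{rank}, \eqref{zeta2} and \eqref{mart} give, on $\{k<\sigma\}$,
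\[
E(V_{k+1}|\mathcal F_k)-V_k\le\eta_k^2\big((\mathcal LV)_k+C(\epsilon_0+n^{-1/16})U_k\big)\le\eta_k^2(C-U_k).
\]
The last inequality uses \eqref{drift} and fixes $\epsilon_0$. Put $a_k=E[V_k;\mathcal B,\sigma>k]$. Since $U\ge V-1$,
\begin{equation}\label{recursion}
a_{k+1}+E[V_\sigma;\mathcal B,\sigma=k+1]\le(1-\eta_k^2)a_k+C\eta_k^2P(\mathcal B,\sigma>k).
\end{equation}
For $l\le k$ we have $P(\mathcal B,\sigma>k)\le a_l$, so induction gives $a_k\le Ca_l$. Also $a_{k_0}\le C$, by \eqref{zeta1}, \eqref{moments} and $R(s_{k_0})\ge1$. If $r\le r_0$ and $\frac12\le s_k<1$, the second part of \eqref{drift} gives $a_{k+1}\le(1-cr^{-2}\eta_k^2)a_k$. Consequently $a_k\le C$ for all $k$, and $a_k\le Ce^{-c/r^2}$ when $s_k\ge1$.

Let $\vartheta(r)=r^{-3/(2\gamma)}e^{-c/r}$ with a small $c$. This function is bounded and tends to zero as $r\to0$ and as $r\to\infty$. For $r\le r_0$, use $\omega=e^{-1/r}$ when $s_k\le1$ and the last bound on $a_k$ when $s_k\ge1$. In all cases we obtain
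\begin{equation}\label{weights}
\begin{aligned}
E[w_k^4;\mathcal B,\sigma>k]^{1/4}&\le C\vartheta(r)h(s_k)^{-3/2},\\
E[w_\sigma^4;\mathcal B,\sigma>k_0,\ 2^j\le s_{\sigma-1}<2^{j+1}]^{1/4}&\le C\vartheta(r)h(2^j)^{-3/2},\qquad j\in\mathbb Z .
\end{aligned}
\end{equation}
The second line follows by summing \eqref{recursion} over a dyadic range, where $\sum\eta_k^2\le C$. Summing over all $k$ gives $E[V_\sigma;\mathcal B]\le C\log n$. By Markov's inequality and \eqref{moments},
\begin{equation}\label{bad}
P(\mathcal B,\zeta_\sigma>n^{1/16})+P\big(\max_{k\le k_1}\varepsilon_k>\epsilon_0\big)\le C(n^{-1}+\delta^4).
\end{equation}

\medskip
\noindent\underline{Step (III):} Discard the events in \eqref{bad} and the event in \eqref{tails} with $S=s_{k_1}$. Two cases remain. Either $(s_\sigma,M_\sigma)\notin\Omega$, and then $u_\sigma=0$ and $\mathcal T_n>r^2$. Or $\sigma=k_1$, and then $u_\sigma=1-O(n^{-1})$ and $\mathcal T_n\le r^2$. Hence
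\[
G_n(r^2)=E[u_\sigma;\mathcal B]+O(n^{-1}+\delta^4).
\]
Since $Du(s,0)=0$, \eqref{derivs} shows that for $s\le1$ and $\|\xi\|\le R/2$,
\[
|u(s,y)-u(s,0)|\le Ch(s)^{-3/2}(1+\|\xi\|^{p+2}).
\]
Here $\omega$ has absorbed the negative powers of $r$. Apply this at $s=s_{k_0}$ to both $M_{k_0}$ and $W_{s_{k_0}}$. By the Markov property and \eqref{tails},
\[
G(r^2)=E[u_{k_0};\mathcal B]+O(n^{-9/16}).
\]

We now telescope $u_\sigma-u_{k_0}$ on $\mathcal B$. For $k<\sigma$, with derivatives taken at $(s_k,M_k)$, let
\[
\tilde u_{k+1}=u_k+Du[\Delta M_k]+\partial_su\,\Delta s_k+\tfrac12D^2u[\Delta M_k^2]+\partial_sDu[\Delta M_k]\Delta s_k+\tfrac16D^3u[\Delta M_k^3].
\]
Exponents in brackets denote repeated arguments. By \eqref{mart} and $\mathcal Lu=0$,
\[
E(\tilde u_{k+1}-u_k|\mathcal F_k)=\tfrac12\Delta s_k\tr\big((\Sigma_k-\Sigma)D^2u\big)+\tfrac16E\big(D^3u[\Delta M_k^3]\,\big|\,\mathcal F_k\big).
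\]
If the next point lies in $\Omega$, then the segment to it lies in $\Omega^*$ by convexity. In that case \eqref{derivs} gives $|u_{k+1}-\tilde u_{k+1}|\le C\eta_k^4w_k$.

Otherwise $k+1=\sigma$ and $u_\sigma=0$. Call this event $\mathcal E$, and let $(s^*,y^*)$ be the point at which the segment leaves $\Omega$. Expanding around this point, where $u$ vanishes, gives
\[
u_\sigma-\tilde u_\sigma=-Du(s^*,y^*)[M_\sigma-y^*]+O(\eta_{\sigma-1}^2w_\sigma).
\]

We have $\sum_k\eta_k^2h(s_k)^{-1/2}\le C\int_0^\infty h(s)^{-1/2}s^{-1}ds<\infty$. So by \eqref{weights}, both kinds of remainder have total expectation $O(n^{-5/8})$. We conclude that
\begin{equation}\label{decomp}
G_n(r^2)-G(r^2)=E(\Xi_1+\Xi_2+\Xi_3)+O(n^{-9/16}+\delta^4),
\end{equation}
where
\begin{align*}
\Xi_1&=\tfrac12\,1_{\mathcal B}\sum_{k_0\le k<\sigma}\Delta s_k\tr\big((\Sigma_k-\Sigma)D^2u(s_k,M_k)\big),\\
\Xi_2&=\tfrac16\,1_{\mathcal B}\sum_{k_0\le k<\sigma}E\big(D^3u(s_k,M_k)[\Delta M_k^3]\,\big|\,\mathcal F_k\big),\\
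\Xi_3&=-1_{\mathcal B\cap\mathcal E}\,Du(s^*,y^*)[M_\sigma-y^*].
\end{align*}

By \eqref{derivs} and \eqref{trace}, the summands of $\Xi_1$ and $\Xi_2$ are bounded by $C\eta_k^2\varepsilon_kw_k$ and $C\eta_k^3w_k$. Likewise $|\Xi_3|\le Cn^{-1/2}h(s_\sigma)w_\sigma1_{\mathcal B\cap\mathcal E}$. By \eqref{moments}, $\|\varepsilon_k\|_{L^4}\le\delta+Cn^{-1/2}h(s_k)$. Let $\Xi_i^S$ be the part of $\Xi_i$ which comes from times $s_k$, or $s_\sigma$, outside $(1/S,S)$. Then $\Xi_i^1=\Xi_i$. The H\"older and Minkowski inequalities and \eqref{weights} give
\begin{equation}\label{L2}
\|\Xi_i^S\|_{L^2}\le C\vartheta(r)S^{-1/4}(n^{-1/2}+\delta),\qquad S\ge1,\quad i=1,2,3 .
\end{equation}
In particular, for $r\ge1/\log n$,
\begin{equation}\label{final}
|G_n(r^2)-G(r^2)|\le C\vartheta(r)(n^{-1/2}+\delta)+C(n^{-9/16}+\delta^4).
\end{equation}
For smaller $r$, use \eqref{small} and \eqref{final} at $r=1/\log n$. By monotonicity, both $G_n(r^2)$ and $G(r^2)$ are then $O(n^{-9/16}+\delta^4+\vartheta(1/\log n)(n^{-1/2}+\delta))$. This proves (a).

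\medskip
\noindent\underline{Step (IV):} Assume the hypotheses of (b), so that $\delta=O(n^{-1/2})$. We shall show that
\begin{equation}\label{contconv}
\sqrt n\,\big(G_n(r_n^2)-G(r_n^2)\big)\to\Psi(r^2)\qquad\text{whenever }r_n\to r\in(0,\infty).
\end{equation}
This implies that $\Psi$ is continuous and that the convergence is locally uniform. Then \eqref{final} gives $\Psi(r^2)\le C\vartheta(r)$, and \eqref{expansion} follows from \eqref{final} and the bound after it.

Apply \eqref{decomp} with $r_n$, and denote the corresponding objects by $u^{(n)}$ and $\Omega^{(n)}$. At an interior point of $\Omega$, the variable $\sup_v\|y+W_v\|/g(s+v)$ has no atom at $1$, because the ratio tends to $0$ and a path which touches $\partial\Omega$ crosses it. Hence $u^{(n)}\to u$ there. The local derivative bounds of Step (I) are uniform in $n$. So if points of $\Omega^{(n)}$ converge to a point of $\Omega^*$, the first three derivatives of $u^{(n)}$ at those points converge, on fixed arguments, to those of $u$.

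Let $\mathbb K$ be the Hilbert space obtained by completing the symmetric trace class operators in the norm $(\|B\|_{HS}^2+|\tr B|^2)^{1/2}$. By \eqref{trace}, the functional $B\mapsto\tr(BD^2u)$ extends to $\mathbb K$, and so does the convergence just described.

The invariance principle for square integrable i.i.d.\ vectors in a Hilbert space \cite{Kue} applies to $(Y_i,Y_i\otimes Y_i-\Sigma)\in H\oplus\mathbb K$. It shows that $(M_k,\sqrt n(\Sigma_k-\Sigma))$, as a process in $s=s_k$, converges in law, locally uniformly, to a continuous centered Gaussian process $(W_s,\Gamma_s)$. By the law of large numbers, the empirical law of $Y_{k+1},\dots,Y_n$ tends in probability to the law of $Y_1$ in the bounded Lipschitz metric. This holds uniformly over bounded ranges of $s_k$.

Almost surely $\tau>0$, and $W$ crosses the boundary at $\tau$ when $\tau<\infty$. Its path up to $\tau$ lies in $\Omega^*$. Indeed, $\psi>0$ if $d<d_0$, and a Brownian motion in $\mathbb R^{d_0}$ never returns to $0$. With \eqref{tails} and \eqref{bad}, it follows that $s_\sigma\to\tau$ jointly with the processes, and that $M_\sigma\to W_\tau$ when $\tau<\infty$.

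By \eqref{L2}, the variables $\sqrt n\,\Xi_i$ are uniformly integrable. It suffices to treat $\Xi_i-\Xi_i^S$ and then let $S\to\infty$. We take $S$ such that $S$ and $1/S$ are not atoms of $\tau$.

\emph{The first two terms.} The variables $\sqrt n(\Xi_i-\Xi_i^S)$, $i=1,2$, are Riemann sums. They converge in law to
\[
\frac12\int_{1/S}^S1_{\{s<\tau\}}\tr\big(\Gamma_sD^2u(s,W_s)\big)\,ds\quad\text{and}\quad\frac16\int_{1/S}^S1_{\{s<\tau\}}(1+s)\,E_YD^3u(s,W_s)[Y^3]\,ds ,
\]
where $E_Y$ integrates over an independent copy $Y$ of $Y_1$. The map $(W,\Gamma)\mapsto(-W,-\Gamma)$ preserves the law of the pair and leaves $\tau$ unchanged. It changes the sign of both integrals, since $u$ is even. Their means therefore vanish, and $\sqrt n\,E(\Xi_1+\Xi_2)\to0$.

\emph{The overshoot term.} With $t_k=k/n$, let
\[
b_k=r_n\sqrt n\,(t_k(1-t_k))^{(1-\gamma)/2}-\Big\|\sum_{i\le k}(Y_i-\bar Y_0)\Big\| .
\]
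This is the signed distance from $M_k$ to the boundary sphere, multiplied by $\sqrt n/(1+s_k)$. At $(s^*,y^*)$ the gradient of $u^{(n)}$ is a nonnegative multiple of $-y^*$. Hence, on $\mathcal B\cap\mathcal E\cap\{1/S<s_\sigma<S\}$,
\[
\sqrt n\,\Xi_3=(1+s_\sigma)\,\|Du^{(n)}(s^*,y^*)\|\,(-b_\sigma)+o_P(1).
\]
The norm here equals $-Du^{(n)}(s^*,y^*)[y^*/\|y^*\|]$. So the factor in front of $-b_\sigma$ converges to $F=(1+\tau)\|Du(\tau,W_\tau)\|$. This factor is at most $Ch(s_\sigma)w_\sigma$, and so $E[F;\tau<\infty]<\infty$ by \eqref{weights} and Fatou's lemma.

Fix $L>5$, and let $\sigma_L$ be the first $k\ge k_0$ with $b_k<L$. This is a stopping time. For $k_0\le k\le k_1$ we have $b_k\ge cr_nn^{1/8}$ whenever $\|M_k\|$ is at most half the radius of the sphere, so \eqref{tails} controls small values of $s_{\sigma_L}$. Thus $(s_{\sigma_L},M_{\sigma_L})$ has the same limit as $(s_\sigma,M_\sigma)$. On $\{1/S<s_{\sigma_L}<S\}$, for large $n$, we have $b_{\sigma_L}\in[L-5,L]$. Expanding the norm, we also get for each fixed $j$
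\[
b_{\sigma_L+j}=b_{\sigma_L}-\sum_{i=1}^j\Big\langle\frac{M_{\sigma_L}}{\|M_{\sigma_L}\|},Y_{\sigma_L+i}\Big\rangle+o_P(1).
\]

Given $\mathcal F_{\sigma_L}$, the vectors $Y_{\sigma_L+i}$ are drawn without replacement from a population whose empirical law tends to that of $Y_1$. Every subsequence therefore has a further subsequence along which, on the event considered,
\[
(s_{\sigma_L},M_{\sigma_L},b_{\sigma_L},Y_{\sigma_L+1},Y_{\sigma_L+2},\dots)\ \to\ (\tau,W_\tau,b,Y_1',Y_2',\dots)\quad\text{in law}.
\]
Here $b\in[L-5,L]$, and the $Y_i'$ are independent copies of $Y_1$, independent of $(\tau,W_\tau,b)$. Put $e=W_\tau/\|W_\tau\|$. The centered walk $\sum_i\langle e,Y_i'\rangle$ eventually exceeds $b$. It never equals $b$, since its steps have no atoms. Hence $-b_\sigma$ converges jointly to the overshoot of this walk over $b$. Let $\beta(e,b)\le2$ be the mean overshoot for fixed $e$ and $b$. Along the subsequence,
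\[
\sqrt n\,E(\Xi_3-\Xi_3^S)\to E[F\,\beta(e,b);\ 1/S<\tau<S].
\]

The ladder heights of the walk are bounded and nonarithmetic. The renewal theorem for the residual lifetime \cite[Chapter XI]{Fel} gives $\beta(e,b)\to\beta(e)$ as $b\to\infty$, for each $e$. Let $L\to\infty$ and then $S\to\infty$. Dominated convergence yields $\sqrt n\,E\Xi_3\to\Psi(r^2)$, which proves \eqref{contconv}.

Finally, $\beta(e)>0$ and $P(\tau<\infty)>0$. By Lemma \ref{lem:hopf} of the Appendix, $Du\ne0$ on $\partial\Omega\cap\Omega^*$. Hence $\Psi(r^2)>0$.
\end{proof}

\section*{Conclusion}
For every $\gamma\in(0,1]$ and every matrix distribution with a density, the error in the limit theorem of \cite{LM} has exact order $n^{-1/2}$. Its leading term comes entirely from the overshoot. The skewness of the observations and the fluctuation of their covariance enter at the same order, but their contributions have mean zero. The permutation distribution is within $Cn^{-1/2}$ of the null distribution in expected Kolmogorov distance.

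The integer $d_0$ produced by the proof is large, and we have not tried to reduce it. We do not know whether the constant $C$ can be made to depend on $\gamma$ and $\lambda_1$ alone. The correction $\Psi$ depends on the unknown distribution, and its estimation and numerical use remain to be studied.

\section*{Appendix}
We work in the coordinates $\theta=\log s$ and $x=y/g(s)$, and $D$ now denotes differentiation in $x$. For a symmetric trace class operator $B$ and a bounded operator $A$, put $\Delta_B=\tr(BD^2)$ and $Z_A=\langle Ax,D\rangle$. Then
\[
\mathcal L=\partial_\theta+\mathcal A,\qquad\mathcal A=\alpha_1\Delta_\Sigma-\alpha_2Z_I,\qquad\alpha_1=\frac1{2R^2},\qquad\alpha_2=\frac{sg'}g\in[0,1].
\]
Fix a point $(\theta_0,x_0)\in\partial\Omega\cap\Omega^*$, and put $a=\langle\Sigma x_0,x_0\rangle$ and $\varphi=1-\|x\|^2$. On $Q_\ell$ with $\ell\le a/4$,
\begin{equation}\label{phi}
0\le\varphi\le2\ell,\qquad\langle\Sigma x,x\rangle\ge a/2,\qquad|\mathcal L\varphi|\le2\alpha_1+2,\qquad\mathcal L\varphi^2=2\varphi\mathcal L\varphi+8\alpha_1\langle\Sigma x,x\rangle .
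\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:boundary}]
Let $\Lambda$ denote a quantity of the form $C\rho^k$, with an absolute exponent $k$ and with $\rho$ evaluated at $(\theta_0,x_0)$. Its value may change from line to line. By \eqref{zeta1}, $1/a\le\Lambda$. On $[\theta_0,\theta_0+1]$, the functions $R^{\pm1}$, $\alpha_1^{\pm1}$ and the derivatives of $\alpha_1,\alpha_2$ that we need are also bounded by $\Lambda$. Since $\|D^iu\|=R^i|u|_i$, we may redefine $[u]_j$ with $\|D^iu\|$ in place of $|u|_i$. We must show that
\[
\|D^ju(\theta_0,x_0)\|\le\Lambda\Theta\quad\text{for }\ell\le1/\Lambda,\qquad\text{where }\Theta=\ell^{-1}[u]_{j-1}+\ell[u]_j .
\]

\emph{A gradient bound.} Let $v$ be smooth on $Q_\ell$ and vanish where $\|x\|=1$. Put $v_0=\sup_{Q_\ell}|v|$ and $v_1=\sup_{Q_\ell}|\mathcal Lv|$. Consider the nonnegative functions
\[
f_1=4\ell\varphi-\varphi^2,\qquad f_2=\ell^{-2}(\|x-x_0\|^2+\theta-\theta_0).
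\]
By \eqref{phi}, $\mathcal Lf_1\le-1/\Lambda$ for $\ell\le1/\Lambda$. Since $\tr\Sigma\le1$, we have $\mathcal Lf_2\le\Lambda\ell^{-2}$. Also $f_2\ge1$ where $\|x-x_0\|=\ell$ or $\theta=\theta_0+\ell^2$. The maximum principle gives $|v|\le v_0f_2+\Lambda(\ell^{-2}v_0+v_1)f_1$ on $Q_\ell$. Both sides vanish at $(\theta_0,x_0)$. Differentiating along the radius, we get
\begin{equation}\label{barrier}
|Dv(\theta_0,x_0)[x_0]|\le\Lambda(\ell^{-1}v_0+\ell v_1).
\end{equation}

\emph{Tangential derivatives.} By a word we mean a product of operators $\Delta_B$ and $Z_A$, where the trace norm of each $B$ and the operator norm of each $A$ are bounded by absolute constants. Its order is computed by counting $2$ for each $\Delta_B$ and $1$ for each $Z_A$. A word $\mathcal W$ of order $k$ satisfies
\[
\|D^i\mathcal Wf\|\le C_{i,k}\max_{l\le i+k}\|D^lf\|
\]
pointwise on the unit ball, with no dependence on the dimension. This follows by induction on the number of factors. Moreover,
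\[
[\Delta_B,\Delta_{B'}]=0,\qquad[\Delta_B,Z_A]=\Delta_{AB+BA^*},\qquad[Z_A,Z_{A'}]=Z_{A'A-AA'} .
\]
So the commutator of $\mathcal A$ with a word of order $k$ is a combination of words of order at most $k+1$.

Since $\partial_\theta u=-\mathcal Au$, we have $\partial_\theta^iu=\mathcal P_iu$, where $\mathcal P_0=1$ and $\mathcal P_{i+1}=\dot{\mathcal P}_i-\mathcal P_i\mathcal A$. The dot differentiates the coefficients in $\theta$. Thus $\mathcal P_i$ is $(-\alpha_1\Delta_\Sigma)^i$ plus a combination of words of lower order. Its coefficients and their derivatives are bounded by $\Lambda$.

For a unit vector $e\perp x_0$, let $Ax=\langle x_0,x\rangle e-\langle e,x\rangle x_0$. The field $Z_A$ is tangent to the unit sphere and equals $e$ at $x_0$. Hence
\[
v=Z_A^l\partial_\theta^iu=Z_A^l\mathcal P_iu
\]
vanishes on the sphere. (If $\dim H=1$, only $l=0$ is needed.) Put $T_i=D^{j-2i}\Delta_\Sigma^iu(\theta_0,x_0)$ for $0\le2i\le j$.

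If $l+2i=j$, then $0=v(\theta_0,x_0)=(-\alpha_1)^iT_i[e^l]+O(\Lambda[u]_{j-1})$. If $l+2i=j-1$, then
\[
Dv(\theta_0,x_0)[x_0]=(-\alpha_1)^iT_i[e^l,x_0]+O(\Lambda[u]_{j-1}).
\]
In the latter case $|v|\le\Lambda[u]_{j-1}$ on $Q_\ell$. Also $\mathcal Lv=Z_A^l\dot{\mathcal P}_iu+[\mathcal A,Z_A^l\mathcal P_i]u$ is bounded there by $\Lambda[u]_j$. So \eqref{barrier} bounds the left side by $\Lambda\Theta$.

Let $t_{i,k}$ be the supremum of $|T_i|$ when $k$ of its arguments equal $x_0$ and the others are unit vectors orthogonal to $x_0$; an empty supremum is $0$. By polarization, we have shown that $t_{i,k}\le\Lambda\Theta$ for $k=0,1$ and all admissible $i$.

\emph{Normal derivatives.} Write $\Sigma=a\,x_0\otimes x_0+x_0\otimes f+f\otimes x_0+\Sigma'$. Here $f\perp x_0$, $\|f\|\le1$, and $\Sigma'$ is a nonnegative operator on $x_0^\perp$ with trace at most $1$. The form $T_{i+1}$ is the contraction of $T_i$ with $\Sigma$. Therefore
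\[
a\,t_{i,k+2}\le t_{i+1,k}+2t_{i,k+1}+t_{i,k},\qquad k+2\le j-2i .
\]
Induction on $k$ gives $t_{i,k}\le\Lambda\Theta$ for all $i$ and $k$. In particular $\|T_0\|\le\Lambda\Theta$. Since $j\le10$, the number of operations is bounded, so the final exponent of $\rho$ is absolute.
\end{proof}

The last lemma is Hopf's boundary point lemma, with a barrier that works in any dimension.

\begin{lemma}\label{lem:hopf}
For any $H$, we have $Du\ne0$ on $\partial\Omega\cap\Omega^*$.
\end{lemma}

\begin{proof}
Constants here may depend on $\Sigma$, $r$ and the point. By \eqref{phi}, $\mathcal L\varphi^2$ has a positive lower bound on $Q_\ell$ for small $\ell$. So for large $N$, the function
\[
f=\varphi+N\varphi^2-\|x-x_0\|^2-(\theta-\theta_0)
\]
satisfies $\mathcal Lf\ge0$ on $Q_\ell$. Choose $\epsilon>0$ with $\epsilon+N\epsilon^2\le\ell^2$. At the exit point of a path from $Q_\ell\cap\{\varphi\le\epsilon\}$, either $f\le0$, or $\varphi=\epsilon$ and $f\le1$.

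We claim that $u\ge c>0$ on $Q_\ell\cap\{\varphi=\epsilon\}$. On this set $g(s)-\|y\|\ge\epsilon'$ for some $\epsilon'>0$. By concavity, $g(s+v)-g(s)\ge g(\bar s+v)-g(\bar s)$, where $\bar s=e^{\theta_0+\ell^2}$. So the path survives if, for some $\bar v$,
\[
\sup_{v\le\bar v}\|W_v\|\le\epsilon'\qquad\text{and}\qquad\|W_v-W_{\bar v}\|\le g(\bar s+v)-g(\bar s)\ \text{ for all }v\ge\bar v .
\]
These events are independent. The first has positive probability, as does every centered ball for a centered Gaussian measure on a separable Banach space. The second has positive probability for large $\bar v$, because $g(v)$ grows like $v^{(1+\gamma)/2}$. This proves the claim.

By the Markov property, $u$ is a bounded martingale along the stopped path, while $f$ is a bounded submartingale. Optional stopping gives $u\ge cf$ on $Q_\ell\cap\{\varphi\le\epsilon\}$. Hence $u(\theta_0,(1-t)x_0)\ge2c(t-t^2)$ for small $t>0$, and the radial derivative is nonzero.
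\end{proof}

\end{document}
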